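\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\ds}{DS}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Tower Lower Bounds for Unweighted Difference Substitution\\ on Nonnegative Integral Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Yang's difference substitution (DS) method proves that a form is nonnegative on the orthant
by substituting until no negative coefficient is left.
For the weighted variant and positive definite integral forms,
Hou and Shao gave a singly exponential bound for the number of steps.
We show that the original, unweighted method has no elementary bound on the forms for which it succeeds.
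For every $k$ there is an integral form in $22k+8$ variables, of degree $O(k)$
and with coefficients of $O(k)$ bits, on which DS terminates,
but only after more steps than a tower of $k$ twos.
Deciding whether DS terminates on an integral form is TOWER-hard.
For some fixed number of variables and degree, it is undecidable whether DS
terminates on all members of a family $Nf+h$, $N=1,2,\ldots$.
The forms used are positive inside the orthant and have zeros on its boundary.\\[2mm]
\textbf{Key words:}
integral form; difference substitution; termination; non-elementary complexity\\[2mm]
\textbf{AMS subject classification(2020):} 26D99, 68Q17, 03D35

\section{Introduction}
Many questions in control, optimization and automated reasoning come down to proving that a form
is nonnegative for nonnegative values of its variables.
Yang's \textbf{difference substitution} (DS) \cite{yang} does this in a simple way.
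For each ordering of the variables it takes the consecutive differences as new variables,
and it repeats this until all coefficients are nonnegative.
In 2006 Yang asked on which forms this procedure terminates; see \cite{yao}.

Yao \cite{yao} observed that DS can fail even on positive definite forms.
He introduced \textbf{weighted difference substitution} (WDS), which terminates on all of them.
Hou and Shao \cite{houshao} made this effective.
For a positive definite integral form of degree $d$ in $n$ variables, with coefficients bounded by $M$,
they bound the number of WDS steps by a function that is singly exponential in $n$ and linear in $\ln M$.
Thus the outcome can be read off at a depth known in advance.
Much less is known for DS itself and for forms with zeros.
Xu and Yao \cite{xuyao} gave a necessary condition for termination.
Sloth \cite{sloth} gave a nonnegative polynomial that no simplicial subdivision certifies.

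In this paper we take up, for the original DS, the two questions of \cite{houshao}:
the number of steps, and the range of the method.
We show that the number of steps of a terminating run exceeds every elementary function of $n$, $d$ and $M$.
We also show that no algorithm of elementary complexity answers Yang's question,
and that its version for a one-parameter family of forms is undecidable.
We do not decide whether termination on a single form is decidable,
and we claim no lower bound for WDS or for positive definite forms.

The starting point is the known fact that the nested cones of DS need not shrink to a ray \cite{hxs}.
They are the cones of Poincar\'e's continued fraction algorithm, for which
Nogueira \cite{nogueira} studied this phenomenon in dimension three.
We use the limit cones to compute.
One configuration of cones forces a real parameter $c$ to be an integer.
Another produces a positive quantity that is exponentially small in $c$ and is known exactly.
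A divisibility lemma of Matiyasevich \cite{mat} lets us cancel this quantity
and pass an exponentially larger integer to the next configuration.

\section{Main Result}
Let $U_n$ be the upper triangular $n\times n$ matrix whose entries on and above the diagonal are all $1$.
A DS matrix is a product $PU_n$, where $P$ is a permutation matrix.
(Dividing the $j$-th column by $j$ gives the WDS matrices.)
For a form $f$ in $n$ variables, let
$$
\ds^{(m)}(f)=\{f(A_1A_2\cdots A_m\mathbf{x}) : A_1,\ldots,A_m \text{ are DS matrices}\}.
$$

\begin{definition}
The step number $s(f)$ is the least $m\geq 0$ such that no form in $\ds^{(m)}(f)$ has a negative coefficient,
and $s(f)=\infty$ if there is no such $m$. DS terminates on $f$ if $s(f)<\infty$.
\end{definition}

Put $\exp_0(B)=B$ and $\exp_{k+1}(B)=2^{\exp_k(B)}$.
A function is elementary if it is computable in time $\exp_k(\text{input length})$ for some fixed $k$.
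The class TOWER consists of the problems decidable in time $\exp_{k}(1)$,
where $k$ is an elementary function of the input length.
Hardness for TOWER refers to elementary many-one reductions,
and it excludes every elementary decision procedure \cite{schmitz}.

\begin{theorem}\label{thm:main}
Let $\mathcal{P}$ be the set of integral forms that are positive whenever all variables are positive.
\begin{enumerate}
\item
There is an absolute constant $C$ with the following property.
For all integers $k,B\geq 1$ there is a form $f\in\mathcal{P}$ in $22k+8$ variables,
of degree at most $Ck$ and with coefficients at most $(2^kB)^C$ in absolute value, such that
$$
\exp_k(B)<s(f)<\infty .
$$
\item
Deciding whether DS terminates on a given form is TOWER-hard,
even if the form is known to belong to $\mathcal{P}$.
\item
There are $n$, $d$ and an integral form $h$ of degree $d$ in $n$ variables, with nonnegative coefficients,
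for which the following problem is undecidable.
Given $f\in\mathcal{P}$ of degree $d$ in $n$ variables,
does DS terminate on $Nf+h$ for every integer $N\geq1$?
\end{enumerate}
\end{theorem}

So a depth bound in the manner of \cite{houshao}, valid for all integral forms on which DS terminates,
cannot be elementary.
Moreover, for the $n$ and $d$ of part 3, termination on integral forms is not described by any Boolean combination
of polynomial inequalities over $\mathbb{Q}$ in the coefficients,
since such a description would decide the problem of part 3.

Throughout, $|v|$ is the sum of the coordinates of $v$, $\varphi=(1+\sqrt5)/2$,
and $F_0=0,F_1=1,F_2=1,\ldots$ are the Fibonacci numbers.

\section{DS and limit cones}
A \emph{branch} is an infinite sequence $A_1,A_2,\ldots$ of DS matrices.
Its \emph{generators at time $m$} are the columns of $A_1\cdots A_m$; at time $0$ they are the unit vectors $e_i$.
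Step $m+1$ places the generators in some order and replaces them by their partial sums.
The cones $K_m$ spanned by the generators are nested.

Let $[f]$ be the polar form of $f$, that is, the symmetric multilinear form with diagonal $f$ (see \cite{ramshaw}).
The coefficients of $f(A_1\cdots A_m\mathbf{x})$ are positive multiples of the values of $[f]$ on tuples of generators.
Hence they are all nonnegative if and only if $[f]\geq0$ on all tuples from $K_m$.
By K\"onig's lemma, $s(f)=\infty$ if and only if there is a branch
such that, for every $m$, $[f]$ is negative on some tuple from $K_m$.

A \emph{layout} divides the variables $\mathbf{x}$ into consecutive blocks $X_1,\ldots,X_q$
and gives each block a degree $d_j\geq1$.
Some blocks with $d_j\geq 2$ also carry a \emph{mark},
which is a linear form $\ell_j(X_j)$ with nonnegative integer coefficients.
A nonnegative vector in a marked block is \emph{low} if the mark vanishes on it, and \emph{high} otherwise.
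For a branch, put
$$
C_j^m=\{X_j(z): z\in K_m,\ X_{j+1}(z)=0,\ldots,X_q(z)=0\},\qquad C_j=\bigcap_m C_j^m .
$$
We call $C_j$ the \emph{limit cone} of the block.

\begin{definition}
An $m$-sample of a branch consists, for each $j$, of $d_j$ points of $C_j^m$ with coordinate sum $1$,
of which at most one is high if the block is marked.
It is a limit sample if its points lie in the cones $C_j$.
\end{definition}

Let $g$ be a real form that is homogeneous of degree $d_j$ in $X_j$ for each $j$.
Denote by $\langle g\rangle$ the result of polarizing $g$ in each block separately; it can be evaluated on samples.
This section reduces the sign of $\langle g\rangle$ on limit samples to the termination of DS on a single form.

Put three new variables $t_1,t_2,t_3$ in front of $\mathbf{x}$,
and let $\bar t_j=t_{j+1}+\cdots+t_3+|\mathbf{x}|$ for $j=1,2,3$. Define
\begin{gather*}
u=t_1\cdot t_2\cdot t_2\cdot t_3\cdot t_3,\qquad w=t_1\cdot t_1\cdot t_2\cdot t_3\cdot t_3,\\
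r=t_1\cdot(t_1+t_2)\cdot\bar t_2\cdot t_3\cdot t_3
 +t_1\cdot t_2\cdot t_2\cdot(t_2+t_3)\cdot\bar t_3
 +\bar t_1\cdot t_2\cdot t_2\cdot(t_2+t_3)\cdot t_3 .
\end{gather*}
Evaluate the five factors of each product at $z_1,z_2,z_2',z_3,z_3'$ respectively,
and average over the exchanges $z_2\leftrightarrow z_2'$ and $z_3\leftrightarrow z_3'$.
This gives multilinear forms $U,W,R$ with diagonals $u,w,r$.
Call a step \emph{standard} if it leaves the first three generators in their places.

\begin{lemma}\label{lem:clock}
If $U>12R$ on a tuple from $K_m$, then the first $m$ steps are standard,
and $W\geq\frac{m-3}{6}\,U$ on this tuple.
\end{lemma}

\begin{proof}
Let $T\leq m$ be maximal such that the first $T$ steps are standard.
At a time $k\leq T$ the first three generators are
$v_1=e_1$, $v_2=ke_1+e_2$ and $v_3=\binom{k+1}{2}e_1+ke_2+e_3$.
For $j\leq 3$, each generator $v$ after the $j$-th satisfies $\bar t_j(v)\ge1$ and $t_j(v)\leq k\bar t_j(v)$.
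This follows by induction, since a standard step forms $v$ from $v_1+\cdots+v_j$, on which $t_j=1$,
and at least one later generator.
If $z\in K_k$ has coefficient $y$ on $v_j$, where $j=2,3$, then $t_j(z)\leq y+k\bar t_j(z)$ and $t_{j-1}(z)\geq ky$. Hence
\begin{equation}\label{eq:clock1}
k\,t_j\leq t_{j-1}+k^2\bar t_j\quad\text{on }K_m\qquad(j=2,3,\ \ 0\leq k\leq T).
\end{equation}
If $T<m$, let $j\leq3$ be the first place changed by step $T+1$.
The new generators before place $j$ have $t_j=0$, and the others contain a generator later than $v_j$. Hence
\begin{equation}\label{eq:clock2}
t_j\leq (T+1)\bar t_j\quad\text{on }K_m .
\end{equation}

Since $U>0$, the following ratios are defined.
For $j=2,3$, name the points so that $\bar t_j/t_j$ is at least as large at $z_j'$ as at $z_j$,
and put $\varepsilon_j=(\bar t_j/t_j)(z_j')$ and $\lambda_j=(t_{j-1}/t_j)(z_j)$.
Put $\varepsilon_1=(\bar t_1/t_1)(z_1)$. From $U>12R$ we get
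\begin{equation}\label{eq:clock3}
(1+\lambda_2)\varepsilon_2<\tfrac16,\qquad(1+\lambda_3)\varepsilon_3<\tfrac16,\qquad(1+\lambda_3)\varepsilon_1<\tfrac16 .
\end{equation}
For $j=2,3$ choose an integer $k$ with $2(1+\lambda_j)\leq k\leq3(1+\lambda_j)$.
Then $\lambda_j+k^2\varepsilon_j<k$, so $k>T$ by \eqref{eq:clock1}.
Thus $T+1\leq3(1+\lambda_j)$ for both values of $j$.
If $T<m$, then \eqref{eq:clock2} makes one of the products in \eqref{eq:clock3} at least $1/3$.
So $T=m$, and $W/U\geq\lambda_2/2\geq(m-3)/6$.
\end{proof}

For a given layout, put
$$
\nu=\prod_j|X_j|^{d_j},\qquad
\pi=\sum_{j\text{ marked}}\frac{\ell_j^2}{|X_j|^2}\,\nu+\sum_{j<q}\frac{|X_{j+1}|+\cdots+|X_q|}{|X_j|}\,\nu .
$$
Both are forms of degree $D=d_1+\cdots+d_q$ with nonnegative coefficients.

\begin{proposition}\label{prop:reduction}
Let $H>0$ be such that $g+H\nu$ has nonnegative coefficients, and put
$$
f=ug+12Hr\nu+w\pi .
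$$
Then $f$ is positive whenever all variables are positive, and the following hold.
\begin{enumerate}
\item If $\langle g\rangle>0$ on every limit sample of every branch, then $s(f)<\infty$.
\item If $\langle g\rangle<0$ on an $m$-sample of some branch, then $s(f)>m$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the orthant we have $r\geq t_1^2t_3^3+t_2^4t_3\geq2u$, so $f\geq23Hu\nu$.

(1) Consider tuples of $D$ points, with $d_j$ of them assigned to block $j$.
Evaluate $\langle\cdot\rangle$ on such a tuple by taking the $X_j$-part of each point assigned to block $j$.
Let $\Omega$ be the following multilinear form with diagonal $\pi$.
For the first sum in $\pi$, use $\langle\cdot\rangle$.
For the $j$-th term of the second sum, take $\langle\nu\rangle$, replace $|X_j|$ by $|X_{j+1}|+\cdots+|X_q|$
at one point of block $j$, and average over the choice of that point.
Then
$$
\Phi=U\langle g\rangle+12HR\langle\nu\rangle+W\Omega
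$$
is a multilinear form in $5+D$ points, and its symmetrization is $[f]$.

Suppose $s(f)=\infty$. Then some branch has, for every $m$, a tuple from $K_m$ with $\Phi<0$.
Since $\langle g\rangle\geq-H\langle\nu\rangle$, this tuple satisfies
$$
\langle g\rangle<0,\qquad\langle\nu\rangle>0,\qquad U>12R,\qquad W\Omega<HU\langle\nu\rangle .
$$
By Lemma \ref{lem:clock}, all steps are standard and $\Omega/\langle\nu\rangle\to0$ as $m\to\infty$.
The $\mathbf{x}$-parts of the generators after the third therefore form a branch in the variables $\mathbf{x}$.
Its cones are the projections of the $K_m$.

For a point $z$ assigned to block $j$, consider the vector $(X_j(z),\ldots,X_q(z))/|X_j(z)|$.
Along a subsequence all these vectors converge, with limits of the form $(\zeta,0,\ldots,0)$.
For each fixed $k$ they eventually lie in the corresponding projection of $K_k$, which is a closed polyhedral cone.
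So $\zeta\in C_j^k$ for all $k$.
The first sum in $\pi$ shows that at most one $\zeta$ in each marked block is high.
We have found a limit sample with $\langle g\rangle\leq0$, a contradiction.

(2) Extend the branch to the variables $(t_1,t_2,t_3,\mathbf{x})$ by standard steps.
Lift each sample point of block $j$ to a point of $K_m$ with $X_{j+1}=\cdots=X_q=0$.
Evaluate $[f]$ at $v_1,v_2,v_2,v_3,v_3$ and these $D$ points.

The polar form of a monomial is an average over the bijections from its factors to the points.
Exactly $4+D$, $2+D$ and $D$ of our points have $\bar t_1\neq0$, $\bar t_2\neq0$ and $\bar t_3\neq0$, respectively.
Each monomial of $r\nu$ has too many factors for one of these counts, so $[r\nu]=0$.
In $ug$ and $w\pi$, the factors from $\mathbf{x}$ must go to the $D$ lifted points.
The second sum in $\pi$ contributes zero, since it has too many factors from $X_{j+1},\ldots,X_q$.
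In the remaining terms the factors from $X_j$ must go to the points of block $j$, successively for $j=q,\ldots,1$.
So the first sum in $\pi$ contributes zero by the definition of a sample.
Finally, $[ug]$ is a positive multiple of $\langle g\rangle$. Thus $[f]<0$ on a tuple from $K_m$.
\end{proof}

\section{Estimates for linear forms in limit cones}
We shall often use the following observation about partial sums.
\begin{quote}
$(*)$ For a linear form with nonnegative coefficients, the number of generators on which it vanishes never increases.
A step preserves this number exactly when it places these generators first.
\end{quote}
The \emph{generators of block $j$} are the $X_j$-parts of those generators whose last nonzero block is $X_j$,
listed with multiplicity. They are nonzero nonnegative integer vectors, and they span $C_j^m$.

A branch is \emph{sealed} at a boundary between blocks if every step places first
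the generators that vanish beyond this boundary.
Every branch is sealed before the first block and after the last.
If a branch is sealed before block $j$, then each step replaces the generators of that block
by the partial sums of an ordered sublist.
The same is then true of its low generators.

\begin{lemma}\label{lem:count}
If the limit cone of a marked block contains a nonzero low point, then the block has a low generator at all times.
If it also contains a high point, then the block has at least two high generators at all large times.
\end{lemma}

\begin{proof}
The first claim is clear.
By $(*)$, from some time on each step places the generators of earlier blocks first,
then the low generators of this block, and then its high generators.
Suppose that at most one high generator is left.
At each step it gains a nonzero low integer vector, while its mark stays the same.
So the mark vanishes on the limit cone.
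\end{proof}

We call $v_1/v_2$ the \emph{ratio} of a plane vector $v=(v_1,v_2)$.

\begin{lemma}\label{lem:farey}
Start with the list $(1,0),(0,1)$, and at each step replace the list by the partial sums of a nonempty ordered sublist.
\begin{enumerate}
\item The cones spanned by the lists intersect in one ray. If $p$ spans it and $|p|=1$, then
each sum $v$ of a sublist at time $m$ satisfies
$\bigl|v_2-p_2|v|\bigr|\leq\min\{1,|v|/(m+1)\}$.
\item If a member of the list at time $T$ has finite ratio, then this ratio is at most $T$.
It is at most $T-1$ if it is not an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
A list with one member stays constant, and (1) is trivial for it.
A list $a,a'$ at time $m$ has determinant $\pm1$, and $|a||a'|\geq m+1$.
So on its cone $v_2/|v|$ ranges over an interval of length at most $1/(m+1)$.
Also $p=\alpha a+\alpha'a'$ with $0\leq\alpha,\alpha'\leq1$.
Hence $v_2-p_2|v|=\det(p,v)$ has absolute value at most $1$ for $v=a,a',a+a'$. This proves (1).

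As long as $(1,0)$ is placed first, the other member at time $m$, if there is one, is $(m,1)$.
If step $m+1$ places $(m,1)$ first, all later ratios lie in $[m,m+1]$.
The ratio $m+1$ does not occur before time $m+1$, and a non-integer does not occur before time $m+2$.
This proves (2).
\end{proof}

A \emph{Fibonacci step} replaces a triple $(p,v,v')$ by $(p,\,p+v+v',\,p+v)$.
The vector
\begin{equation}\label{eq:fib}
\varphi^3p+\varphi v+v'
\end{equation}
formed from the new triple is $\varphi$ times the one formed from the old triple.
It therefore lies in all cones obtained by repeating this step.
The next lemma shows that these steps are extremal for certain linear forms.

\begin{lemma}\label{lem:triple}
Let a triple of nonzero nonnegative integer vectors be repeatedly ordered and replaced by its partial sums.
Let $\Psi$ be a linear form, $\omega>0$ and $-\varphi^{-2}\leq\eta\leq\varphi^{-1}$.
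Suppose that $\Psi\geq\omega$ on the first vector at every step.
Suppose also that, at the initial step, the values of $\Psi$ on the other two vectors are, in some order, at least
$$
\alpha(\eta)=-\omega(2+\eta)\quad\text{and}\quad\beta(\eta)=-\omega(1-\varphi\eta).
$$
Then $\Psi\geq0$ on the intersection of the cones spanned by the triples.
\end{lemma}

\begin{proof}
The range of $\eta$ gives $\alpha(\eta)\leq\beta(\eta)\leq0$, and $\eta'=-\eta/\varphi$ lies in the same range.
After one step the three values are at least
$$
\omega,\qquad\omega+\alpha(\eta)=\beta(\eta'),\qquad\omega+\alpha(\eta)+\beta(\eta)=\alpha(\eta').
$$
If the next step places a different vector first, then the former first vector, whose value is positive,
takes its place among the other two.
So the hypothesis holds again with $\eta'$, and all values stay above $-3\omega$.

The second smallest coordinate sum in the triple grows by at least $1$ at each step.
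After $m$ steps, a member with negative value therefore has coordinate sum at least $m$.
Hence $\Psi(z)\geq-3\omega|z|/m$ on the $m$-th cone.
\end{proof}

A \emph{receiver} is a block $(y_1,y_2)$ of degree $2$ with mark $y_2$.
In a sample its points are $(1,0)$ and $(1-\rho,\rho)$, for some $\rho\in[0,1]$.
To have $\rho>0$ in the limit, a receiver needs a third generator,
and $\rho$ gives a deadline for its arrival.

\begin{lemma}\label{lem:receiver}
Let a receiver directly follow a block $X$ with $k$ variables.
Suppose that the branch is sealed before $X$, that $X$ always has at least $k-1$ generators,
and that $\rho>0$ in a limit sample.
Then the branch is sealed after the receiver.
Moreover, there is an integer $T\geq0$ such that $X$ has exactly $k-1$ generators from time $T+1$ on, and
$$
\frac{1-\rho}{\rho}\geq T+1+\varphi .
$$
\end{lemma}

\begin{proof}
The two blocks start with $k+2$ generators, and this number cannot increase.
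By Lemma \ref{lem:count} it is eventually at least $(k-1)+3$.
So it is constant, and the branch is sealed after the receiver.

By $(*)$, the number of high generators of the receiver is now nondecreasing.
It starts at $1$ and ends at $2$. Let $T$ be the last time at which it is $1$.
From time $T+1$ on, $X$ has $k-1$ generators, and the receiver has one low and two high generators.

Every step places a low generator of the receiver before its high ones, since a low generator must survive.
So both high generators at time $T+1$ have $y_2=1$ and $y_1\geq T+1$.
Apply Lemma \ref{lem:triple} from that time on, with $\Psi=y_1-(T+1+\varphi)y_2$, $\omega=1$ and $\eta=-\varphi^{-2}$.
For these values $\alpha(\eta)=\beta(\eta)=-\varphi$.
\end{proof}

\section{Integers and exponentials in limit cones}
Our layouts consist of receivers and two further kinds of blocks.
A \emph{donor} is an unmarked block $(x_1,x_2)$.
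A \emph{probe} is a block $(x_1,x_2,x_3,x_4)$ of degree $4$ with mark $\ell=5x_3+3x_4$.

A \emph{test polynomial} $G$ has one variable $\gamma$ for each donor,
one variable $\rho$ for each receiver, and the four variables of each probe.
It has degree at most $1$ in each $\rho$, and at most $4$ in the variables of each probe.
We give each donor a degree $d_j\geq1$ that is at least the degree of $G$ in its $\gamma$.
We turn $G$ into a form $g$ by making the following replacements in each monomial:
\begin{itemize}
\item in a donor, $\gamma^i$ becomes $x_2^i(x_1+x_2)^{d_j-i}$;
\item in a receiver, $\rho^0$ becomes $y_1^2+2y_1y_2$ and $\rho^1$ becomes $2y_1y_2$;
\item in a probe, the degree is raised to $4$ by a power of $x_1+x_2+x_3+x_4$.
\end{itemize}
Write $\val G$ for the value of $\langle g\rangle$ on a sample.
The value of a monomial is a product of numbers in $[0,1]$, one for each block.
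So $|\val G|\leq\|G\|$, where $\|G\|$ is the sum of the absolute values of the coefficients.

In computing $\val G$, we may replace each variable $\rho$ by the number $\rho$ of the sample.
Call a donor \emph{constant} if all its sample points equal one point $p$.
In that case we may also replace $\gamma$ by the number $p_2$.
By Lemma \ref{lem:farey}, a donor is constant in every limit sample of a branch that is sealed before it.

\subsection{Integers}
For a donor directly followed by a receiver, put
$$
I=\gamma-\rho-\varphi^2\gamma\rho,\qquad\text{so that }\|I\|<4.7 .
$$

\begin{lemma}\label{lem:integer}
Consider a limit sample of a branch sealed before the donor, and suppose $\gamma>0$.
Then $I\geq0$. If $I<\gamma^2/5$, then $1/\gamma$ is an integer and the branch is sealed after the receiver.

Conversely, for each integer $Y\geq1$, some branch in these four variables has a limit sample with $\gamma=1/Y$ and $I=0$.
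\end{lemma}

\begin{proof}
Put $Y=1/\gamma=1+p_1/p_2$, so that $I=\gamma\bigl(1-\rho(Y+\varphi^2)\bigr)$.
If $\rho=0$, then $I=\gamma$.
If $\rho>0$, then Lemma \ref{lem:receiver} gives the sealing and $1/\rho\geq T+1+\varphi^2$.
The only generator of the donor at time $T+1$ is proportional to $p$, and it was already a generator at time $T$.
By Lemma \ref{lem:farey}, $Y\leq T+1$, and so $I\geq0$.
If $Y$ is not an integer, then $Y\leq T$, and so $I\geq\gamma/(Y+\varphi^2+1)\geq\gamma^2/5$.

For the converse, keep the initial order for $T=Y-1$ steps.
Both blocks then have the generators $(1,0),(T,1)$.
In the next step move the donor's $(1,0)$ to the last place.
The donor keeps $(T,1)$, and the receiver gets $(1,0),(T+1,1),(T+1,1)$.
Continue with Fibonacci steps in the receiver.
By \eqref{eq:fib}, its limit cone contains $(1,0)$ and $(T+1+\varphi,1)$.
\end{proof}

\subsection{An exponentially small value}
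Consider a probe directly followed by a receiver, and a branch sealed before the probe.
By Lemma \ref{lem:farey}, the points of a limit sample in the probe are $p,p,p,z$, where $p$ spans the ray of low points.
Fix an integer $c\geq3$, and put
$$
\sigma=x_1+x_2,\qquad\delta=x_1-cx_2,\qquad\Pi=2\delta^4+28(c+1)^2\delta^2\sigma\ell .
$$
We say that $p$ is \emph{near} if $p_2>0$ and $|p_1/p_2-c|<1/2$.

\begin{lemma}\label{lem:pin}
We have $\val\Pi\geq0$, with equality if $\delta(p)=0$.
If $p$ is not near, then $\val\Pi\geq(4c+4)^{-4}$.
\end{lemma}

\begin{proof}
Put $\Delta(v)=v_2-p_2\sigma(v)$.
By Lemma \ref{lem:farey}, the low generators at time $k\geq1$ satisfy $|\Delta|\leq\sigma/k$.
The high generators at time $k$ satisfy $|\Delta|\leq k\ell$.
This follows by induction, since a new high generator is a nonempty sum of high generators
plus a sum of low ones, and $|\Delta|\leq1$ on the latter. Hence
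$$
|\Delta(z)|\leq k\ell(z)+\sigma(z)/k\qquad\text{for all integers }k\geq1 .
$$

Let $\xi=\delta(p)$, so that $|\xi|\leq c$. Then
$$
\val\Pi=2\xi^3\delta(z)+7(c+1)^2\xi^2\ell(z),\qquad\delta(z)=\xi\sigma(z)-(c+1)\Delta(z).
$$
If $\xi\neq0$, choose $k$ between $2(c+1)/|\xi|$ and $3(c+1)/|\xi|$. This gives
$$
\val\Pi\geq\xi^4\sigma(z)+(c+1)^2\xi^2\ell(z)\geq\xi^4 .
$$
If $p$ is not near, then $|\xi|\geq p_2/2$. Also $\xi=1-(c+1)p_2$.
Distinguishing whether $p_2\geq1/(2c+2)$ or not, we get $|\xi|\geq1/(4c+4)$.
\end{proof}

Next put $\kappa=2\varphi+4=7.236\ldots$ and
\begin{gather*}
b=(c+3)x_2-x_1,\qquad\Lambda=b-(2c+1)x_3-cx_4,\\
S=\rho+\frac{1-\rho}{30(c+4)},\qquad\Theta=\frac{15}{2}\bigl(1-\rho-(c+\varphi)\rho\bigr)-\kappa S .
\end{gather*}
For $0\leq\rho\leq1$ we have
\begin{equation}\label{eq:theta}
S>0,\qquad S\geq\rho,\qquad\Theta\geq-8(c+4)\rho .
\end{equation}

\begin{lemma}\label{lem:probe}
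Consider a limit sample of a branch sealed before the probe, and suppose that $p$ is near.
\begin{enumerate}
\item We have $b(p)>0$ and $\Lambda(z)>0$.
\item If $\rho\,\ell(z)>0$, then the branch is sealed after the receiver, and
\begin{equation}\label{eq:probe}
S\Lambda(z)+\tau\,\Theta\,\ell(z)\geq0\qquad\text{for }0\leq\tau\leq1/F_{c+4}.
\end{equation}
\end{enumerate}
Conversely, some branch in these six variables has a limit sample with $\delta(p)=0$ and $\rho\,\ell(z)>0$,
and with equality in \eqref{eq:probe} for $\tau=1/F_{c+4}$.
\end{lemma}

\begin{proof}
\emph{The low generators.}
Since $p$ is near, the low generators at each time $m\leq c-1$ are $(1,0)$ and $(m,1)$.
At time $c$ they are $(c,1)$ and one of $(1,0)$, $(c-1,1)$.
So steps $1,\ldots,c$ place both low generators before the high ones.
Step $c+1$ places $(c,1)$ first, because otherwise all later ratios would be at least $c+1$ or at most $c-1/2$.
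After that step the ratios lie in $[c-1,c+1]$, so $b\geq3$ on every low generator except $(c+1,1)$.
This one is never placed first, since that would leave only ratios of at least $c+1/2$. Thus
\begin{equation}\label{eq:first}
\text{from step $c+1$ on, the first generator of the probe is low and has }b\geq3 .
\end{equation}

\emph{The high generators.}
Let $\mu\geq0$ and $\Psi=\Lambda-\mu\ell$.
We claim that if there are two high generators at a time $m\leq c$,
then the values of $\Psi$ on them are, in some order, at least
$$
\alpha_m=-2(c-m)-1-\mu F_{m+5}\quad\text{and}\quad\beta_m=-(c-m)-\mu F_{m+4}.
$$
This is true for $m=0$.
At a time $m<c$, the sum of the low generators has the value $c-m+2$.
The claim follows by induction from
$$
\alpha_m\leq\beta_m,\qquad\beta_{m+1}=(c-m+2)+\alpha_m,\qquad\alpha_{m+1}=\beta_{m+1}+\beta_m .
$$
Suppose instead that only one high generator is left at time $c$.
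Let $m=c-i$, where $i\geq1$, be the last time with two.
Then the value of $\Psi$ on that generator at time $c$ is at least
\begin{equation}\label{eq:single}
\alpha_m+(i+2)+(i+1)+\cdots+3=\frac{(i-1)(i+2)}{2}-\mu F_{c+5-i}.
\end{equation}

(1) Clearly $b(p)>0$. Take $\mu=0$.
At time $c$ all generators of the probe have $\Lambda\geq-1$, and at most two have $\Lambda<0$.
By \eqref{eq:first}, all generators at time $c+1$ have $\Lambda\geq1$. Hence $\Lambda(z)>0$.

(2) By Lemma \ref{lem:count}, the probe has at least three generators at all large times, and hence at all times.
Lemma \ref{lem:receiver} gives the sealing and an integer $T$. Put
$$
y=\frac{1-\rho}{\rho}-c-\varphi\geq T+1-c,\qquad\text{so that }\Theta=\tfrac{15}{2}\rho y-\kappa S .
$$
If $T\geq c$, then $y\geq1$ and $(1-\rho)/\rho\leq(c+4)y$.
So $S\leq\frac{31}{30}\rho y$ and $\Theta>0$, and \eqref{eq:probe} follows from (1).

Let $T<c$. From time $c$ on the probe has exactly three generators, and at time $c$ only one of them is high.
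The number $i$ in \eqref{eq:single} satisfies $i\geq c-T$, so $y\geq1-i$.
With $\kappa_i=\kappa+\frac{15}{2}(i-1)$, we get $\Theta\geq-\kappa_iS$.
It therefore suffices to prove $\Psi(z)\geq0$ for $\mu=\kappa_i/F_{c+4}$.

Since $F_{j+1}/F_j\geq8/5$ for $j\geq4$, the number \eqref{eq:single} is at least
$$
\frac{(i-1)(i+2)}{2}-\kappa_i\left(\frac58\right)^{i-1}\geq-\kappa .
$$
Here equality holds for $i=1$. For $i=2$ the inequality says $\kappa\geq43/6$, which is true,
and for $i\geq2$ the left side increases with $i$.
So at step $c+1$ the two generators after the first have values at least $-\kappa$ and $-1$.
These numbers are $\alpha(\eta)$ and $\beta(\eta)$ for $\omega=3$ and $\eta=2/(3\varphi)$.
Lemma \ref{lem:triple} and \eqref{eq:first} now give $\Psi(z)\geq0$.

\emph{The converse.}
In the first $c-1$ steps keep the order of the low generators and that of the receiver's generators.
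Of the probe's high generators, place first the one with the larger mark.
The values of $\Lambda$ and $\ell$ on them are then exactly those given by $\alpha_m$ and $\beta_m$.
In step $c$ do the same, but move the high generator with the smaller mark behind the receiver's generators.

At time $c$ the probe has the generators $p'=(c,1,0,0)$, $e_1$ and a vector $v$ with $\Lambda(v)=0$ and $\ell(v)=F_{c+4}$.
The receiver has $(1,0),(c,1),(c,1)$.
Continue with Fibonacci steps on $(p',v,e_1)$ and in the receiver.
By \eqref{eq:fib}, there is a limit sample in which $p$ is proportional to $p'$,
$z$ is proportional to $z'=\varphi^3p'+\varphi v+e_1$, and $(1-\rho)/\rho=c+\varphi$.
Then $\Theta=-\kappa S$, $\Lambda(z')=3\varphi^3-1=\kappa\varphi$ and $\ell(z')=\varphi F_{c+4}$.
This gives the equality.
\end{proof}

\subsection{One stage of the tower}
We use three known facts about Fibonacci numbers.
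\begin{itemize}
\item[(F1)] For an integer $Y\geq1$, the number $5Y^2+4$ is a square if and only if $Y=F_j$ for some even $j\geq2$ \cite{gessel}.
\item[(F2)] For $i\geq3$, we have $F_i^2\mid F_j$ if and only if $iF_i\mid j$ (\cite{mat}; see \cite[\S6.6]{gkp}).
\item[(F3)] For even $j$, we have $F_{3j}=5F_j^3+3F_j$, by Binet's formula.
\end{itemize}
Let $Q$ be the fourfold iterate of $5Y^3+3Y$. It has degree $81$, and $F_{81j}=Q(F_j)$ for even $j$.
The polynomial $Q^*(\gamma)=\gamma^{81}Q(1/\gamma)$ has nonnegative coefficients and a positive constant term.

Call a pair of integers $(A,Y)$ \emph{valid} if $A\geq4$ is even and $Y=F_j$ for some $j\geq A$.

A \emph{stage} consists of a probe and a receiver with variable $\rho$,
followed by four donor--receiver pairs with variables $\gamma_i,\rho_i$ and polynomials $I_i$, $i=1,\ldots,4$.
It has $22$ variables.
Its \emph{input} is a pair $(A_0,Y_0)$, where $1/A_0$ and $1/Y_0$ are either constants or the variables of two earlier donors.
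Its \emph{output} is $(1/\gamma_4,1/\gamma_1)$.
When we call an input or output valid, we mean in particular that the donors concerned are constant.

Put
$$
a=A_0Y_0,\qquad c=81a-4,\qquad\theta=\frac{\gamma_1}{1000a},
$$
$$
E_2=\gamma_1^2-(5+4\gamma_1^2)\gamma_2^2,\qquad E_3=\gamma_1-\frac{\gamma_3}{Y_0^2},\qquad E_4=\frac1a-\gamma_4 .
$$
If the numbers $1/\gamma_1,\ldots,1/\gamma_4$ are $Y,L,Z,A$, then $E_2=E_3=E_4=0$ means
\begin{equation}\label{eq:system}
L^2=5Y^2+4,\qquad Y=Y_0^2Z,\qquad A=a .
\end{equation}

Let $G$ be a test polynomial in $\gamma_4,\gamma_1$ and the variables of blocks after the stage, with $\|G\|\leq1$.
Define
$$
(J_1,\ldots,J_8)=(I_1,E_2^2,I_2,E_3^2,I_3,E_4^2,I_4,G),\qquad J=\sum_{i=1}^8\theta^{10i}J_i,
$$
$$
\Sigma=Ka^K\Pi+Q^*(\gamma_1)\,S\,\bigl(b^4+4b^3(\Lambda-b)\bigr)
+4b^3\ell\,\bigl(\gamma_1^{81}\Theta+(1000a)^{81}\rho J\bigr).
$$
For a valid input, the values of the last two summands of $\Sigma$ are bounded in absolute value by a fixed power of $a$.
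We choose the absolute integer constant $K$ so that $Ka^K(4c+4)^{-4}$ exceeds the sum of these bounds.
Finally put
$$
\mathcal{S}(G)=\frac{\Sigma}{K'a^{K'}} .
$$
Here $K'$ is an absolute integer constant, so large that $\mathcal{S}(G)$ is a polynomial in $1/A_0$, $1/Y_0$
and the other variables, with $\|\mathcal{S}(G)\|\leq1$. It is again a test polynomial.

The weight $\gamma_1^{81}$ in $\Sigma$ is small enough that the terms $J_i$ can enforce \eqref{eq:system}.
The system in turn keeps $\gamma_1^{81}/Q^*(\gamma_1)$ within the range of $\tau$ in \eqref{eq:probe}.

\begin{proposition}\label{prop:stage}
\begin{enumerate}
\item
Consider a limit sample, with valid input, of a branch sealed before the stage.
Then either $\val\mathcal{S}(G)>0$, or all of the following hold:
the branch is sealed after the stage, the output is valid,
and $\val\mathcal{S}(G)\geq\lambda\val G$ for some $\lambda>0$.
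\item
Suppose that the input is valid and $Y_0=F_{A_0}$.
Then some branch in the variables of the stage has a limit sample with output $(a,F_a)$
for which $\val\mathcal{S}(G)=\lambda\val G$ with $\lambda>0$, whatever the sample points in the later blocks.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) If $p$ is not near, then $\val\Sigma>0$ by Lemma \ref{lem:pin} and the choice of $K$.
Let $p$ be near. Then
\begin{equation}\label{eq:sigma}
\val\Sigma=Ka^K\val\Pi+b(p)^3\Bigl(\val Q^*(\gamma_1)\,S\Lambda(z)
+\ell(z)\bigl(\val(\gamma_1^{81})\,\Theta+(1000a)^{81}\rho\val J\bigr)\Bigr).
\end{equation}
The first summand is nonnegative, and $b(p)^3\val Q^*(\gamma_1)\,S\Lambda(z)$ is positive.
So if $\rho\,\ell(z)=0$, then $\val\Sigma>0$ by \eqref{eq:theta}.

Assume $\rho\,\ell(z)>0$.
By Lemma \ref{lem:probe} the branch is sealed before the first donor of the stage, so this donor is constant.
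If $\gamma_1=0$, then $\val J=0$, and again $\val\Sigma>0$.
Assume $\gamma_1>0$, so that $0<\theta\leq10^{-3}$.

For $i=2,3,4$, the definitions give the following two facts about the numbers $\gamma_1$ and $\gamma_i$.
If $\gamma_i\leq\theta$, then $E_i\geq\theta^4$.
If $\gamma_i>\theta$ and both $1/\gamma_1$ and $1/\gamma_i$ are integers, then $E_i=0$ or $|E_i|\geq\theta^4$.

Examine $J_1,\ldots,J_7$ in turn, as long as their values are less than $\theta^8$.
By Lemma \ref{lem:integer}, $I_1\geq0$.
If $I_1<\theta^8$, then $1/\gamma_1$ is an integer and the branch is sealed before the second donor.
That donor is then constant, so $\val(E_2^2)\geq0$.
If $E_2^2<\theta^8$, then $\gamma_2>\theta$, and so $I_2\geq0$.
If also $I_2<\theta^8$, then $1/\gamma_2$ is an integer, $E_2=0$, and the branch is sealed before the third donor.
The same argument applies to the third and fourth pairs. There are thus two cases.

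In the first case, there is $i\leq7$ such that $\val J_i\geq\theta^8$ and all earlier values are nonnegative.
All the $J_j$ have norm at most $100$. Therefore
$$
\val J\geq\theta^{10i}(\theta^8-700\theta^{10})\geq\theta^{80},\qquad(1000a)^{81}\val J\geq1000a\gamma_1^{81}.
$$
Since $\Theta\geq-648a\rho$ by \eqref{eq:theta}, we get $\val\Sigma>0$.

In the second case, the branch is sealed after the stage, the values of $J_1,\ldots,J_7$ are nonnegative,
and \eqref{eq:system} holds in positive integers.
By (F1), $Y=F_j$ for some $j\geq2$.
By (F2) and the validity of the input, $j\geq A_0Y_0=A$. So the output is valid. Moreover
$$
\tau=\frac{\gamma_1^{81}}{Q^*(\gamma_1)}=\frac1{Q(Y)}\leq\frac1{Q(F_a)}=\frac1{F_{c+4}} .
$$
Now \eqref{eq:probe} and \eqref{eq:sigma} give
\begin{equation}\label{eq:pass}
\val\Sigma\geq b(p)^3\ell(z)\,\rho\,(1000a)^{81}\theta^{80}\val G .
\end{equation}

(2) By (F1) and (F2), the system \eqref{eq:system} has a solution in positive integers with $Y=F_a$.
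Take the branches and samples from the converse parts of Lemmas \ref{lem:probe} and \ref{lem:integer}.
Run them side by side: at each step place the five groups of generators one after another, each in its own order.
Then $\val\Pi=0$, the values of $J_1,\ldots,J_7$ vanish, and \eqref{eq:probe} is an equality.
So \eqref{eq:pass} is an equality too.
\end{proof}

\section{Proof of the main result}
Our test polynomials have coefficients in $\mathbb{Q}(\varphi)$. One more block makes them integral.

\begin{lemma}\label{lem:integral}
Let $G$ be a test polynomial over $\mathbb{Q}(\varphi)$, on a layout with $n'$ variables.
One can compute a form $f\in\mathcal{P}$ in $n'+6$ variables, and an integral form $h$ of the same degree
which has nonnegative coefficients and depends only on the layout, with the following properties.
\begin{enumerate}
\item If $\val G>0$ on all limit samples, then $s(f)<\infty$.
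\item If $\val G\geq0$ on all limit samples, then $s(Nf+h)<\infty$ for all $N\geq1$.
\item If $\val G<0$ on some $m$-sample, then $s(f)>m$.
\item If $\val G<0$ on some limit sample, then $s(f)=\infty$, and $s(Nf+h)=\infty$ for all large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $N_0G=G'+\varphi G''$, where $N_0\geq1$ is an integer and $G',G''$ have integer coefficients.
Let $g',g''$ be the corresponding forms, and let $\nu'$ be the form $\nu$ of the layout.
Put in front a new block $(y_0,y_1,y_2)$ of degree $2$ with mark $y_1+y_2$. Define
$$
g=(3\|G''\|+1)(y_0^2-4y_0y_1-2y_0y_2)\nu'+2y_0y_2\,g'+2y_0y_1\,g'' .
$$
A sample has the points $(1,0,0)$ and $z=(z_0,z_1,z_2)$ in the new block.
With $\Lambda_0=z_0-2z_1-z_2$, we have
$$
\langle g\rangle=(3\|G''\|+1)\Lambda_0+(z_1-\varphi z_2)\val G''+N_0z_2\val G .
$$

Consider a limit sample. If $z$ is low, then $\langle g\rangle>0$.
Otherwise Lemma \ref{lem:count} shows that the new block keeps its three generators, with $(1,0,0)$ always first.
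The branch is then sealed after this block, and the other points form a limit sample of the old layout.
Lemma \ref{lem:triple}, with $\omega=1$ and $\eta=\pm1/3$, gives $\Lambda_0-\eta(z_1-\varphi z_2)\geq0$. Hence
$$
|z_1-\varphi z_2|\leq3\Lambda_0,\qquad\langle g\rangle\geq\Lambda_0+N_0z_2\val G .
$$
The numbers $\Lambda_0$ and $z_2$ cannot both vanish, since $z\neq0$.
So $\langle g\rangle>0$ on all limit samples under the hypothesis of (1),
and $\langle g\rangle\geq0$ under that of (2).

On the other hand, Fibonacci steps in the new block give a limit point $z$ proportional to $(\varphi^3,\varphi,1)$.
For this point $\langle g\rangle=N_0z_2\val G$.

Let $f$ be the form of Proposition \ref{prop:reduction},
with $H$ the largest absolute value of a coefficient of $g$, and let $h=u\nu$.
All four claims follow from that proposition, applied to $g$ and to $g+\nu/N$ with the same $H$.
\end{proof}

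We also need the theorem of Davis, Putnam, Robinson and Matiyasevich,
in its form with elementary bounds \cite{am,gd}:
\begin{quote}
(D) For every Turing machine there are an integer polynomial $P(x,a_1,\ldots,a_l)$ and a constant $k_0$ as follows.
The machine halts on the input $x\in\mathbb{N}$ if and only if $P(x,\cdot)$ has a zero in positive integers.
If it halts within $t$ steps, there is such a zero with all $a_i\leq\exp_{k_0}(x+t)$.
\end{quote}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the three parts in the order 1, 3, 2.

(I) \emph{Step numbers.}
Let $A_0\geq4$ be the least even number with $Y_0=F_{A_0}\geq B+2$, so that $Y_0=O(B)$. Put
$$
A_{i+1}=A_iY_i,\qquad Y_{i+1}=F_{A_{i+1}} .
$$
Then $Y_{i+1}\geq F_{4Y_i}\geq2^{Y_i}$, and so $Y_k\geq\exp_k(B)+2$.

Take $k$ consecutive stages.
The first has the constant input $(A_0,Y_0)$, and each of the others takes the output of its predecessor.
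Let $\gamma$ be the variable $\gamma_1$ of the last stage.
Let $G$ be a test polynomial in $\gamma$ and the variables of some further blocks, with $\|G\|\leq1$.
Let $\mathcal{S}^k(G)$ be obtained by applying the operations $\mathcal{S}$ of the stages, from the last to the first.
By Proposition \ref{prop:stage} and induction, we have:
\begin{itemize}
\item[(a)] Suppose that $\val G>0$ whenever $\gamma$ is replaced by a number in $(0,1]$
and the further blocks carry a limit sample of a branch of their own.
Then $\val\mathcal{S}^k(G)>0$ on all limit samples.
\item[(b)] The stages have a branch and a limit sample with $\gamma=1/Y_k$ for which
$\val\mathcal{S}^k(G)$ is a positive multiple of $\val G$.
This branch can be run side by side with any branch of the further blocks.
\end{itemize}

Now take as the only further block a receiver, with variable $\rho$, and let $G=(\gamma-\rho)/2$.
A receiver on its own has two generators, so $\rho=0$ in its limit samples, by Lemma \ref{lem:count}.
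Thus (a) applies.
If the receiver always keeps its initial order, its generators at time $m$ are $(1,0)$ and $(m,1)$.
This gives an $m$-sample with $\rho=1/(m+1)$.
For $m=Y_k-2$, property (b) yields an $m$-sample with $\val\mathcal{S}^k(G)<0$.
By Lemma \ref{lem:integral}, the form $f$ obtained from $\mathcal{S}^k(G)$ satisfies
$$
\exp_k(B)\leq Y_k-2<s(f)<\infty .
$$

The form $f$ has $22k+2+6$ variables.
Up to the names of the variables, $\mathcal{S}(G)=G_0+G_1G$ with two fixed polynomials $G_0,G_1$ over $\mathbb{Q}(\varphi)$.
Each variable occurs in at most two stages.
So every block can be given a bounded degree, and $f$ has degree $O(k)$.
Each stage multiplies the denominator $N_0$ and the norms of $G',G''$ in Lemma \ref{lem:integral} by a bounded factor.
Inserting $1/A_0$ and $1/Y_0$ costs a further factor $(2B)^{O(1)}$.
Passing from $G',G''$ to $g$ and then to $f$ costs a factor $2^{O(k)}$. This proves part 1.

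(II) \emph{Undecidability.}
Let $P$ be as in (D), of degree $e$, and fix $x$.
Take $l$ donor--receiver pairs, with variables $\gamma_i,\rho_i$ and polynomials $I_i$. Define
$$
D_{l+1}=\frac{(\gamma_1\cdots\gamma_l)^{2e}}{H_x}\Bigl(2P\bigl(x,\gamma_1^{-1},\ldots,\gamma_l^{-1}\bigr)^2-1\Bigr),
\qquad D_i=\frac{\gamma_i}{5}\Bigl(I_i+\frac{\gamma_i^2}{5}D_{i+1}\Bigr),
$$
where the positive integer $H_x$ is chosen so that $\|D_{l+1}\|=1$.
It is bounded by a polynomial in $x$, and $\|D_i\|\leq1$ for all $i$.

Suppose $\val D_1<0$ on a limit sample. Then $\gamma_1>0$ and $I_1<\gamma_1^2/5$.
By Lemma \ref{lem:integer}, $1/\gamma_1$ is an integer, the branch is sealed before the second pair, and $\val D_2<0$.
Continuing in this way, we find positive integers $a_i=1/\gamma_i$ with $2P(x,a_1,\ldots,a_l)^2<1$.
These form a zero of $P(x,\cdot)$.
Conversely, for any zero in positive integers, Lemma \ref{lem:integer} gives a limit sample with
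\begin{equation}\label{eq:zero}
\val D_1=-\frac{1}{25^lH_x(a_1\cdots a_l)^{2e+3}} .
\end{equation}

Choose a machine with undecidable halting problem, give every donor the degree $2e+3$,
and apply Lemma \ref{lem:integral} to $D_1$.
The layout does not depend on $x$, so neither do $n$, $d$ and $h$.
DS terminates on all the forms $Nf+h$ if and only if the machine does not halt on $x$.
This proves part 3.

(III) \emph{Hardness.}
Let $\mathcal{L}\subset\mathbb{N}$ belong to TOWER.
There are a machine and an elementary function $k_1$ such that the machine runs forever if $x\in\mathcal{L}$,
and halts within $\exp_{k_1(x)}(1)$ steps otherwise.
Form $D_1$ for this machine.
By (D), there is an elementary function $k=k(x)\geq1$ such that, for $x\notin\mathcal{L}$,
some zero makes the denominator in \eqref{eq:zero} at most $\exp_k(1)$.

Use the $k$ stages of (I) with $B=1$, followed by the $l$ pairs of (II), and put $G=(\gamma+D_1)/2$.
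If $x\in\mathcal{L}$, then $\val D_1\geq0$ on all limit samples of the $l$ pairs.
By (a), $\val\mathcal{S}^k(G)>0$ on all limit samples.
If $x\notin\mathcal{L}$, then (b), \eqref{eq:zero} and $Y_k>\exp_k(1)$ give a limit sample with $\val\mathcal{S}^k(G)<0$.

Hence the form $f\in\mathcal{P}$ of Lemma \ref{lem:integral} satisfies $s(f)<\infty$ if and only if $x\in\mathcal{L}$.
As in (I), it has $O(k)$ variables and degree $O(k)$, and it can be written down in elementary time.
This proves part 2.
\end{proof}

\end{document}
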